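# System-Independent Sample Complexity of Stochastic LQR at Typical Levels of Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Linear Quadratic Regulator with zero-mean multiplicative noise of unknown covariance, the controller designed from $N$ noise samples is known to have suboptimality $\mathcal O(1/N)$, with a constant that depends on the system. This paper shows that the dependence can be removed at all noise levels outside a set of logarithmic measure $\gamma$, and determines the price. Consider Gaussian noise, known system matrices, positive definite weights and a fixed number of inputs. In the worst case over systems with $n_x$ states, finding a static gain with relative suboptimality $\epsilon\le 1$ and failure probability $\beta\le 1/8$ then takes
$$2^{\Theta(n_x)}\,\frac{\log(1/\beta)}{\gamma^2\epsilon}$$
samples. The lower bound applies to every learning method and uses one input and one scalar noise. The upper bound is attained by the empirical controller. We also give a multi-input system with zero–one matrices and identity weights that is stabilizable at every noise level and still requires exponentially many samples.

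## I. INTRODUCTION

Finite-sample guarantees in learning control usually consist of a rate and a constant that collects system-theoretic quantities. For Linear Quadratic Regulation (LQR) with unknown transition matrices the rate is $1/N$ [4], and the constant is governed by the norm of the Riccati solution [5].

Coppens and Patrinos [1] obtained the same rate for systems with multiplicative noise. In their setting the matrices are known, the noise is sampled directly, and the *empirical controller* is the optimal gain for the sample covariance. Their constant involves the Riccati solution, the optimal gain and two inverse Lyapunov operators. They later extended the analysis to state measurements and to the distributionally robust controller of [2], and noted that the dependence on the dimension might not be tight [3].

We ask whether the *relative* suboptimality admits a $1/N$ bound that involves no property of the system except its dimensions. This is impossible at all noise levels, but it is possible at most of them. The main result identifies the resulting sample complexity for Gaussian noise and a fixed number of inputs, up to the constant in the exponent. For an individual system, we also show that at most noise levels the constants of [1] can be replaced by the *logarithm* of the determinant of the Riccati solution. The power of this logarithm is optimal.

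The closest lower bounds concern additive noise and unknown transition matrices. Tsiamis et al. [6] and Zeng et al. [7] prove exponential lower bounds for stabilization. The paper [6] also treats regret, and gives exponential upper bounds under norm and controllability assumptions. Lee et al. [8] show that the global minimax excess cost can be infinite. In our lower bounds the only unknown is one variance, the noise is observed directly, and hardness holds on a set of variances of prescribed measure. Our upper bound needs no norm bound and no controllability margin. We are not aware of earlier results of either kind.

Several ingredients are borrowed. Both examples use repeated squaring, as in Khachiyan's example in semidefinite programming (see [9]), and one uses classical averaging over oscillators. Thompson's metric was applied to generalized Riccati equations in [10]. Bounding the growth of an algebraic function through its valence is a known technique [11].

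Section II defines the problem and Section III states the results. Section IV collects statistical and control-theoretic tools. Section V constructs the two examples. Sections VI and VII prove the two halves of the upper bound, and Section VIII lists what remains open.

### A. Notation

We write $\preceq$ for the semidefinite order, $\otimes$ for the Kronecker product and $\mathbf 1$ for an all-ones vector. For $X,Y\succ0$, Thompson's metric is
$$d(X,Y)=\min\{a\ge0: e^{-a}X\preceq Y\preceq e^aX\}.$$
Measure means Lebesgue (outer) measure on $\mathbb R$. The numbers $c_0,c_1$ are absolute constants.

## II. PROBLEM STATEMENT

### A. LQR with multiplicative noise

Let $z_k=(x_k,u_k)\in\mathbb R^{n_x+n_u}$ and $M_i=[A_i\ \ B_i]$. The dynamics are
$$x_{k+1}=\Big(M_0+\sum_{i=1}^{n_w}w_k^{(i)}M_i\Big)z_k,$$
where the $w_k$ are i.i.d. with mean zero and covariance $\Sigma\succ0$. A *system* consists of the $M_i$ and a weight $C=\operatorname{diag}(Q,R)\succ0$. The feedback $u_k=Kx_k$ has cost
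$$J_K(x_0,\Sigma)=\mathbb E\sum_{k\ge0}z_k^\top Cz_k.$$
This is finite for all $x_0$ exactly when $K$ is mean square stabilizing. We call $\Sigma$ *admissible* if such a gain exists.

Let $\mathbf M$ stack $M_1,\dots,M_{n_w}$ vertically. Put $F_K=[I;K]$, $E=[I;0]$ and
$$\Theta(P,\Sigma)=C+M_0^\top PM_0+\mathbf M^\top(\Sigma\otimes P)\mathbf M .$$
In terms of the blocks of $\Theta=\Theta(P,\Sigma)$, the Riccati equation is
$$P=\Theta_{xx}-\Theta_{xu}\Theta_{uu}^{-1}\Theta_{ux}.\tag{1}$$
If $P\succ0$ solves (1), then $S=\Theta-EPE^\top\succeq0$. Whenever the cost is finite, telescoping gives
$$J_K(x_0,\Sigma)=x_0^\top Px_0+\sum_k\mathbb E[z_k^\top Sz_k].\tag{2}$$

The following facts are standard.

**Proposition 1 (LQR synthesis).**

**(i)** $J_K$ is nondecreasing in $\Sigma$, and $J_K(x_0,s\Sigma)$ is a power series in $s$ with nonnegative coefficients.

**(ii)** If $Y\succeq0$ and $Y\succeq F_K^\top\Theta(Y,\Sigma)F_K$, then $J_K(x_0,\Sigma)\le x_0^\top Yx_0$.

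**(iii)** $\Sigma$ is admissible if and only if (1) has a positive definite solution $P^\star(\Sigma)$. In that case the optimal cost is $x_0^\top P^\star(\Sigma)x_0$ and the optimal gain is $K^\star(\Sigma)=-\Theta_{uu}^{-1}\Theta_{ux}$.

**(iv)** Near $(s_0,P^\star(s_0\Sigma))$, the complex symmetric solutions of (1) for covariance $s\Sigma$ form the graph of a holomorphic function of $s$. For real $s$ this function equals $P^\star(s\Sigma)$.

*Proof.* The cost is the limit of the quadratic forms obtained by iterating $P\mapsto F_K^\top\Theta(P,\Sigma)F_K$ from zero, which gives (i) and (ii). Part (iii) is [2, Proposition 3], with the converse following from (ii) and (2). The derivative of (1) in $P$ is the closed-loop Lyapunov operator, which is invertible. So (iv) follows from the implicit function theorem and (iii). ∎

In particular $P^\star$ is nondecreasing in $\Sigma$.

### B. Sample complexity at typical noise levels

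We measure performance by
$$\operatorname{ratio}(K,\Sigma)=\sup_{x_0\ne0}\frac{J_K(x_0,\Sigma)}{x_0^\top P^\star(\Sigma)x_0}\in[1,\infty].$$
Given $\bar\Sigma\succ0$, the covariance at *noise level* $\theta\in\mathbb R$ is $\Sigma_\theta=e^\theta\bar\Sigma$. When $n_w=1$ we take $\bar\Sigma=1$ and write $s=e^\theta$ for the variance. By Proposition 1, the admissible levels, if there are any, form an interval $(-\infty,\theta^*)$ with $\theta^*\le\infty$.

A *learner* is a measurable, possibly randomized, map from $N$ independent samples of $\mathcal N(0,\Sigma_\theta)$ to a static gain. It may use the system and $\bar\Sigma$, but not $\theta$. The empirical controller is $\hat K=K^\star(\hat\Sigma)$ with $\hat\Sigma=\frac1N\sum_iw_iw_i^\top$, and we set $\hat K=0$ if this is undefined. It does not use $\bar\Sigma$.

**Definition 1.** $N^\star(n_x,n_u,\epsilon,\beta,\gamma)$ is the least $N$ with the following property. For every system of these dimensions, every $n_w$ and every $\bar\Sigma$, some learner achieves $\operatorname{ratio}\le1+\epsilon$ with probability at least $1-\beta$ at all admissible levels outside a set of measure at most $\gamma$.

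The upper bounds use one measure of sensitivity.

**Definition 2.** Let $\chi\ge1$. A covariance $\Sigma$ is *$\chi$-regular* if, for all $|t|\le1/(20\chi)$, the covariance $e^t\Sigma$ is admissible and
$$d\big(P^\star(e^t\Sigma),P^\star(\Sigma)\big)\le\chi|t|.$$

This property is preserved when $\chi$ is increased.

## III. MAIN RESULT

Throughout, $\epsilon,\gamma\in(0,1]$, $\beta\in(0,1/8]$, and
$$h=\sqrt{\log(1/\beta)/N},\qquad m=n_u(n_x+n_u).$$
The first two theorems limit what any learner can do.

**Theorem 1 (Lower Bound).** Let $n\ge2$ and $h<\gamma$. There is a system with $n_x=2n$ and $n_u=n_w=1$, depending on $n,\gamma,h$, with the following property. For every learner, the admissible levels at which
$$\mathbb P\big[\operatorname{ratio}\ge\cosh(2^{n-5}h/\gamma)\big]>\beta$$
form a set of measure greater than $\gamma$.

The proof is in Section V-A. That system contains a small coupling parameter. With more inputs none is needed, and a single system serves for all $N$. Consider scalar states $\xi_j,y_j$ and inputs $u_j$, for $j=1,\dots,n$, with $Q=I$, $R=I$ and
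$$\xi_j^+=\xi_j+u_j+w\,\xi_{j+1},\qquad y_j^+=y_{j+1}+w\,u_j,\tag{3}$$
where $\xi_{n+1}:=y_1$ and $y_{n+1}:=0$.

**Theorem 2 (A Fixed System).** Let $n\ge3$. System (3) satisfies the following.

**(i)** Every variance $s$ is admissible. For $s\ge2$ we have $P^\star(s)\succeq2^{2^n}I$ and $\log\det P^\star(s)=\mathcal O(n2^n\log s)$.

**(ii)** For every $N$, every learner and every $s\ge2$, at least one of the variances $s$ and $se^h$ has
$$\mathbb P\big[\operatorname{ratio}\ge\cosh^2(2^{n-4}h)\big]>\beta.$$

**(iii)** Every $s\ge3$ is $2^{n+3}$-regular.

The proof is in Section V-B. The next two theorems, proved in Sections VI and VII, give the upper bounds.

**Theorem 3 (Riccati Perturbation).** Fix any system and any $\bar\Sigma\succ0$.

**(i)** For all admissible $\theta$ outside a set of measure at most $\gamma$, the covariance $\Sigma_\theta$ is $(2^{28m}/\gamma)$-regular.

**(ii)** Let $\theta_1$ be admissible and $\Gamma=\log\det\big(Q^{-1}P^\star(\Sigma_{\theta_1})\big)$. For all $\theta\le\theta_1$ outside a set of measure at most $\gamma$, the covariance $\Sigma_\theta$ is $((2\Gamma+1)/\gamma)$-regular.

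**Theorem 4 (Suboptimality).** Let $\Sigma$ be $\chi$-regular, and let $\hat\Sigma$ be any estimate with $d(\hat\Sigma,\Sigma)\le\alpha\le1/(80\chi)$. Then $\hat\Sigma$ is admissible and
$$\operatorname{ratio}\big(K^\star(\hat\Sigma),\Sigma\big)\le\exp(12\chi^2\alpha^2).$$

Together these results give the sample complexity.

**Corollary 1 (Sample complexity).** For $n_x\ge12$ and $n_u\ge1$,
$$2^{n_x-12}\,\frac{\log(1/\beta)}{\gamma^2\epsilon}\ \le\ N^\star\ \le\ 2^{c_1n_u(n_x+n_u)}\,\frac{\log(1/\beta)}{\gamma^2\epsilon}.\tag{4}$$
The upper bound holds for all $n_x$ and is attained by the empirical controller. In the setting of Theorem 3(ii), the same controller meets the guarantee of Definition 1 on the levels $\theta\le\theta_1$ once
$$N\ge c_1(1+\Gamma)^2\,\frac{n_w+\log(1/\beta)}{\gamma^2\epsilon}.\tag{5}$$

*Proof.* At a $\chi$-regular level, Theorem 4 with $\alpha=\sqrt\epsilon/(80\chi)$ gives a ratio of at most $1+\epsilon$. By (6) below, this accuracy is reached once $N\ge6400c_0\chi^2(n_w+\log(1/\beta))/\epsilon$. Theorem 3(ii) then gives (5).

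Next, express $M_1,\dots,M_{n_w}$ in a basis of their span. This replaces $w$ by a surjective linear image and changes neither the costs nor the empirical controller. We may therefore assume $n_w\le n_x(n_x+n_u)\le m^2$. Theorem 3(i) now gives the upper bound in (4).

For the lower bound let $n=\lfloor n_x/2\rfloor\ge6$. Pad the system of Theorem 1 with inputs that have no effect and, if necessary, a decoupled state with $x^+=0$. Padding cannot help a learner. If $N$ samples suffice, then so do
$$N'=\max\{N,\lfloor\gamma^{-2}\log(1/\beta)\rfloor+1\}.$$
Theorem 1 applies to $N'$, and $\cosh t\ge1+t^2/2$ yields $N'\ge2^{2n-11}\log(1/\beta)/(\gamma^2\epsilon)$. This exceeds the second entry of the maximum, so $N'=N$. ∎

Letting $\gamma\to0$ in (4) shows that the exceptional levels cannot be dispensed with. Theorem 2 shows that the order $\chi^2\alpha^2$ in Theorem 4 is optimal. It also shows that the exponent of $\Gamma$ in (5) cannot be lowered: on $s\in[2,2e^3]$, system (3) needs $\Omega(4^n)$ samples while $\Gamma=\mathcal O(n2^n)$. On that system the constant in [1] contains the doubly exponential factor $\|P^\star\|^2$, whereas for $s\ge3$ the relative suboptimality has a constant of order $4^n$.

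## IV. PRELIMINARY RESULTS

### A. Estimating the covariance

For Gaussian samples and $\alpha\in(0,1]$, the standard covariance bound [12, Theorem 4.6.1] gives
$$N\ge c_0\,\frac{n_w+\log(1/\beta)}{\alpha^2}\quad\Longrightarrow\quad\mathbb P[d(\hat\Sigma,\Sigma)\le\alpha]\ge1-\beta.\tag{6}$$
The upper bounds use Gaussianity only here. They therefore extend to the sub-Gaussian noise of [1], with constants that depend on the sub-Gaussian parameter.

For the lower bounds we use Le Cam's two-point method.

**Lemma 1.** Let $n_w=1$ and let $\psi$ satisfy $\psi(\theta+h)-\psi(\theta)\ge2t$. For every real statistic $\tau$ of the samples, at least one $\theta'\in\{\theta,\theta+h\}$ has $\mathbb P_{\theta'}[|\tau-\psi(\theta')|\ge t]>\beta$.

*Proof.* The Kullback–Leibler divergence between the two laws of the samples is $\mathrm{KL}=\frac N2(e^{-h}-1+h)\le Nh^2/4$. Let $\mathcal A=\{\tau\ge\psi(\theta)+t\}$. The Bretagnolle–Huber inequality [13, Theorem 14.2] gives
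$$\mathbb P_\theta[\mathcal A]+\mathbb P_{\theta+h}[\mathcal A^c]\ge\tfrac12e^{-\mathrm{KL}}\ge\tfrac12\beta^{1/4}>2\beta.\qquad∎$$

### B. Bounding the cost by the mean trajectory

The mean trajectory $\bar z_k=\mathbb E[z_k]=F_K(M_0F_K)^kx_0$ depends on the gain but not on the covariance. This lets us treat all gains, whatever their structure.

**Lemma 2.** If $K$ is stabilizing at $\Sigma$, then
$$J_K(x_0,\Sigma)\ge\sum_k\bar z_k^\top W\bar z_k,\qquad W=C+\mathbf M^\top(\Sigma\otimes P^\star(\Sigma))\mathbf M.$$

*Proof.* By Jensen's inequality,
$$\mathbb E[z_k^\top Sz_k]\ge\bar z_k^\top S\bar z_k=\bar z_k^\top W\bar z_k+\bar x_{k+1}^\top P^\star\bar x_{k+1}-\bar x_k^\top P^\star\bar x_k.$$
Sum over $k$, use $\bar x_k\to0$, and substitute into (2). ∎

**Lemma 3.** Let $\mu>0$, and let square summable real sequences satisfy $\bar\xi_0=1$ and $\bar\xi_{k+1}=\bar\xi_k+\mu\bar u_k$. With $b=\sum_k\bar u_k^2$,
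$$\mu^2\sum_k\bar\xi_k^2\ge\frac1{4b}+\frac{\mu^2}2+\frac{\mu^4b}4.$$

*Proof.* We have $1=\sum_k(\bar\xi_k^2-\bar\xi_{k+1}^2)=-\mu\sum_k\bar u_k(\bar\xi_k+\bar\xi_{k+1})$. Apply the Cauchy–Schwarz inequality together with
$$\sum_k(\bar\xi_k+\bar\xi_{k+1})^2=4\sum_k\bar\xi_k^2-2-\mu^2b.\qquad∎$$

## V. LOWER BOUNDS

In both examples the mean of the first state is an integrator driven by the first input. We start from the first unit vector $x_0=e_1$, let $b$ be the energy of the mean of that input, and set
$$\tau(K)=-\log(2b).$$
If $M_0F_K$ is not Schur stable, the ratio is infinite at every level and we set $\tau(K)=0$. We will show that a good gain must have $\tau(K)$ close to a function $\psi(\theta)$ whose slope is exponentially large.

### A. A single-input system

The state is $(\xi,y)$, with $\xi=(\xi_1,\dots,\xi_n)$, $\xi_1,y\in\mathbb R$ and $\xi_2,\dots,\xi_n\in\mathbb R^2$. Let $\Lambda_1=1$, and let $\Lambda_2,\dots,\Lambda_n$ be rotations by distinct angles in $(0,\pi)$. Let $\mathbf e$ denote the first unit vector of the relevant block. For $\mu>0$ define
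$$\begin{aligned}\xi_j^+&=\Lambda_j\xi_j+\mu\mathbf 1u+\mu w\,\mathbf e\mathbf 1^\top\xi_{j+1},\qquad j<n,\\ \xi_n^+&=\Lambda_n\xi_n+\mu\mathbf 1u+w\,\mathbf ey,\\ y^+&=u+wy,\end{aligned}\tag{7}$$
with stage cost $\mu^2\xi_1^2+\mu^3(\|\xi\|^2+y^2+u^2)$.

Because the frequencies differ, the single input acts on the blocks almost independently when $\mu$ is small. The next lemma makes this precise.

**Lemma 4.** For $s\in(0,1)$ the equations
$$p_1^2=r,\qquad p_j^2=s\,p_{j-1}r\quad(2\le j\le n),\qquad(1-s)r=s\,p_n\tag{8}$$
have a unique positive solution, and
$$p_1=\frac1s\Big(\frac{s^2}{1-s}\Big)^{2^{n-1}}.\tag{9}$$
Fix a compact interval in $(0,1)$ and $\delta>0$. For small enough $\mu$, every $s$ in the interval is admissible for (7) and
$$d\big(P^\star(s),\operatorname{diag}(p_1,p_2I_2,\dots,p_nI_2,r)\big)\le\delta.$$

*Proof.* In logarithms, (8) is a square linear system. Its homogeneous version gives $\log p_j=(1-2^{-j})\log r$ and $\log p_n=\log r$, so it is nonsingular. The numbers $t_j=p_j/(sr)$ satisfy $t_{j-1}=t_j^2$, $t_n=(1-s)/s^2$ and $t_1=1/(sp_1)$. This proves (9).

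Write the first two lines of (7) as $\xi^+=\Lambda\xi+\mu\mathbf 1u+w(\mu T\xi+cy)$. The last block row of $T$ is zero, and $c$ is a unit vector supported on the last block. For
$$P=\begin{bmatrix}X&\mu v\\ \mu v^\top&r\end{bmatrix},$$
equation (1) reads
$$X-\Lambda^\top X\Lambda=\mu^2\big(e_1e_1^\top+\mu I+sT^\top XT-\mathcal H\mathcal H^\top/\mathcal G\big),\tag{10a}$$
$$v=sT^\top(Xc+\mu v),\tag{10b}$$
$$r=\mu^3+s(c^\top Xc+2\mu c^\top v+r),\tag{10c}$$
where $\mathcal H=\Lambda^\top(X\mathbf 1+v)$ and $\mathcal G=r+\mu^2\mathbf 1^\top(X\mathbf 1+2v)+\mu^3$.

The map $X\mapsto\Lambda^\top X\Lambda$ is orthogonal on the symmetric matrices. Its fixed points are the matrices $X_0=\operatorname{diag}(p_1,p_2I_2,\dots,p_nI_2)$. Indeed, the blocks of $\Lambda$ have disjoint spectra, and a symmetric matrix commuting with one of our rotations is scalar. The orthogonal complement $\mathcal Y$ of the fixed points consists of the symmetric matrices with traceless diagonal blocks. Hence $Y\mapsto Y-\Lambda^\top Y\Lambda$ is a bijection of $\mathcal Y$.

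Substitute $X=X_0+\mu^2Y$ with $Y\in\mathcal Y$, and divide (10a) by $\mu^2$. The resulting equations in $(v,p,r,Y)$ are smooth at $\mu=0$ when $r>0$. At $\mu=0$ they can be solved in three steps.

1. Since $T^\top X_0c=0$ for all $p$, equation (10b) is $v=0$.
2. The block traces of (10a), together with (10c), do not involve $Y$. At $v=0$ they are $1-p_1^2/r=0$, $2sp_{j-1}-2p_j^2/r=0$ and $r=s(p_n+r)$. This is (8).
3. The $\mathcal Y$-component of (10a) determines $Y$.

The Jacobian at this solution is block triangular. Its first and third diagonal blocks are invertible by steps 1 and 3. The second is invertible because (8) is nonsingular in logarithms.

By the implicit function theorem and compactness, solutions exist for all small $\mu$ and converge uniformly in $s$ as $\mu\to0$. Thus $P\to\operatorname{diag}(X_0,r)\succ0$ uniformly. Proposition 1(iii) identifies $P$ with $P^\star(s)$. ∎

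*Proof of Theorem 1.* Let $\mathcal I=[-4\gamma,-\gamma]$ and $t=2^{n-4}h/\gamma$. Choose $\delta>0$ with $e^{-2\delta}\cosh t\ge\cosh(t/2)$. Choose $\mu$ by Lemma 4 for the variances $s=e^\theta$ with $\theta\in\mathcal I$.

The weight in Lemma 2 satisfies
$$z^\top Wz\ge\mu^2\xi_1^2+e^{-\delta}s(p_n+r)y^2=\mu^2\xi_1^2+e^{-\delta}p_1^2y^2,$$
where the equality uses (8). Since $\bar y_{k+1}=\bar u_k$, Lemmas 2 and 3 give, for every stabilizing $K$,
$$J_K(e_1,s)\ge e^{-\delta}\Big(\frac1{4b}+p_1^2b\Big)=e^{-\delta}p_1\cosh\big(\log p_1-\tau(K)\big).$$
The optimal cost from $e_1$ is at most $e^\delta p_1$. So, with $\psi(\theta)=\log p_1$, every gain satisfies
$$\operatorname{ratio}(K,e^\theta)\ge e^{-2\delta}\cosh\big(\psi(\theta)-\tau(K)\big).\tag{11}$$

By (9) and $1-s\le|\theta|\le4\gamma$,
$$\psi'(\theta)=2^{n-1}\Big(1+\frac1{1-s}\Big)-1\ge\frac{2^{n-3}}\gamma\qquad\text{on }\mathcal I.$$
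Thus $\psi(\theta+h)-\psi(\theta)\ge2t$ whenever both levels lie in $\mathcal I$.

Let $\mathcal B\subseteq\mathcal I$ be the set of levels at which the ratio is at least $\cosh(t/2)$ with probability greater than $\beta$. By Lemma 1 and (11), $\mathcal B\cup(\mathcal B-h)$ covers $[-4\gamma,-\gamma-h]$. Hence $\mathcal B$ has measure at least $(3\gamma-h)/2>\gamma$. ∎

### B. A system with zero–one matrices

*Proof of Theorem 2.* For system (3), take $P=\operatorname{diag}(p_1,\dots,p_n,v_1,\dots,v_n)$ and put $p_0=0$. Then (1) becomes $v_j=j+sp_n$ and
$$p_j^2=q_j(p_j+r_j),\qquad q_j=1+sp_{j-1},\qquad r_j=1+js+s^2p_n.\tag{12}$$

*Existence.* Replace $p_n$ in each $r_j$ by a parameter $t\ge0$, and solve successively for positive $p_1(t),\dots,p_n(t)$. These functions are continuous. Since $p_j\le q_j+\sqrt{q_jr_j}$, we get $p_j(t)=\mathcal O(t^{1-2^{-j}})$ as $t\to\infty$. So $p_n(t)=t$ has a solution, and every $s$ is admissible.

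*Size.* From now on let $s\ge2$, and put $\pi_j=p_j/(s^2p_n)$. By (12), $\pi_{j-1}\le\pi_j^2$. Since $\pi_n\le1/4$,
$$\pi_j\le4^{-2^{n-j}},\qquad\sum_j\pi_j\le\tfrac13.$$
Also $p_1^2\ge s^2p_n$, so $p_1\ge1/\pi_1\ge2^{2^n}$. Moreover $p_j\ge q_j\ge p_{j-1}$ and $v_j\ge p_n$.

In the other direction, (12) gives $p_j^2\le4s^3p_n\max\{1,p_{j-1}\}$. By induction $p_j\le(4s^3p_n)^{1-2^{-j}}$, and so $p_n\le(4s^3)^{2^n}$. This proves (i).

*Sensitivity.* Write $\dot a=d\log a/d\theta$, and set $\dot p_0=0$ and $\lambda=2+\dot p_n$. The derivatives $\dot p_j$ exist and are nonnegative by Proposition 1. Differentiating (12) gives
$$\dot p_j=\omega_j\dot q_j+(1-\omega_j)\dot r_j,\qquad\omega_j=\Big(2-\frac{p_j}{p_j+r_j}\Big)^{-1}.$$
Since $p_j/(p_j+r_j)\le\pi_j$, we have $\omega_j\in[\frac12,\frac23]$. The products $\Omega_j=\omega_1\cdots\omega_j$ satisfy $2^{-n}\le\Omega_n\le\frac65\,2^{-n}$.

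Let $\zeta=n2^{-2^n}$. The size bounds give $(1+js)/r_j\le\zeta$ for all $j$, and $1/q_j\le\zeta$ for $j\ge2$. Therefore
$$(1-\zeta)\lambda\le\dot r_j\le\lambda,\qquad(1-\zeta)\dot p_{j-1}\le\dot q_j\le1+\dot p_{j-1}.$$
Induction on $j$ yields
$$(1-\zeta)^j(1-\Omega_j)\lambda\le\dot p_j\le2+(1-\Omega_j)\lambda.$$
At $j=n$ the middle term is $\lambda-2$. Hence $2\le(n\zeta+\Omega_n)\lambda$ and $\Omega_n\lambda\le4$. For $n\ge3$ we have $n\zeta\le\frac45\,2^{-n}$, so
$$2^n\le\lambda\le2^{n+2}.$$
All $\dot p_j$ and $\dot v_j$ are at most $\lambda+2\le2^{n+3}$, which proves (iii).

*Lower bound.* Let $e^{\psi(\theta)}=\sqrt{r_1+1/4}$, so that $p_1=\frac12+e^\psi$. The matrix $W$ is diagonal, with weight $1$ on $\xi_1$ and $r_1$ on $u_1$. Lemmas 2 and 3, with $\mu=1$, give
$$\operatorname{ratio}(K,e^\theta)\ge\frac{\frac12+e^\psi\cosh(\psi-\tau(K))}{\frac12+e^\psi}\ge\cosh^2\frac{\psi-\tau(K)}2,$$
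where the last step uses $e^\psi\ge\frac12$. Since $r_1+\frac14\le2s^2p_n$, we have $\psi'\ge\lambda/4\ge2^{n-2}$. Lemma 1 with $t=2^{n-3}h$ proves (ii). ∎

## VI. RICCATI PERTURBATION

This section shows that the Riccati solution cannot be very sensitive at many noise levels. Define
$$f(s)=\det P^\star(s\bar\Sigma),\qquad\ell(\theta)=\log f(e^\theta).$$
If $0\prec X\preceq Y$, all eigenvalues of $X^{-1}Y$ are at least one, so the largest is at most their product. Monotonicity of $P^\star$ therefore gives
$$d\big(P^\star(\Sigma_\theta),P^\star(\Sigma_{\theta'})\big)\le|\ell(\theta)-\ell(\theta')|.\tag{13}$$
It remains to bound the slope of $\ell$, for which we use two lemmas. The first is proved in the Appendix.

**Lemma 5.** There is an irreducible polynomial $G\in\mathbb C[s,y]$ of degree at most $D=2^{8m}$ such that $G(s,f(s))=0$ whenever $s\bar\Sigma$ is admissible.

**Lemma 6.** There is a set $\mathcal Z\subset\mathbb C$ of at most $D^2$ points with the following property. If $s\bar\Sigma$ is admissible and the open disc of radius $\rho$ about $s$ misses $\mathcal Z$, then $|f'(s)|/f(s)\le2\pi D/\rho$.

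*Proof.* We may assume that $f$ is not constant. By irreducibility, $G(\cdot,y_0)$ is then a nonzero polynomial for every $y_0\in\mathbb C$. The resultant of $G$ and $\partial_yG$ with respect to $y$ is also nonzero, and has degree at most $D(D-1)$. Let $\mathcal Z$ consist of its zeros and those of $G(\cdot,0)$.

On a disc that misses $\mathcal Z$, the roots of $G(s,\cdot)$ are finite, simple and nonzero. So $f$ extends to a zero-free holomorphic function on the disc, and it takes each value at most $D$ times.

Landau's theorem, with Ahlfors' constant [14], states that the image of a holomorphic function $g$ on this disc contains discs of every radius below $\rho|g'(s)|/2$. Apply it to $g=\log f$. A disc of radius greater than $\pi D$ contains $D+1$ points that differ by multiples of $2\pi i$. Their preimages would be $D+1$ points at which $f$ takes the same value. Hence $\rho|g'(s)|/2\le\pi D$. ∎

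*Proof of Theorem 3.* (i) Let $Z$ consist of the numbers $\log|z|$ for $z\in\mathcal Z\setminus\{0\}$, together with $\theta^*$ if it is finite. Put $\rho=\gamma/(8D^2)$ and discard the levels within distance $2\rho$ of $Z$. Their measure is at most $4\rho(D^2+1)\le\gamma$.

Let $\theta$ be a remaining admissible level and let $|\theta'-\theta|\le\rho$. Then $\theta'$ is admissible and at distance at least $\rho$ from $Z$. So $e^{\theta'}$ is at distance at least $e^{\theta'}(1-e^{-\rho})\ge e^{\theta'}\rho/2$ from $\mathcal Z$. By Lemma 6 and $m\ge2$,
$$\ell'(\theta')\le\frac{4\pi D}\rho=\frac{32\pi D^3}\gamma\le\frac{2^{28m}}\gamma=:\chi.$$
Since $1/(20\chi)\le\rho$, inequality (13) shows that $\Sigma_\theta$ is $\chi$-regular.

(ii) Let $\chi=(2\Gamma+1)/\gamma$. Since $P^\star\succeq Q$, the continuous nondecreasing function $\ell(\min\{\theta,\theta_1\})$ has total increase at most $\Gamma$. By Riesz's rising sun lemma, the points at which some right difference quotient exceeds $\chi$ have measure at most $\Gamma/\chi$. The same holds on the left.

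Discard both sets and the interval $(\theta_1-1/(20\chi),\theta_1]$. The total measure is at most $\gamma$, and (13) shows that the remaining levels are $\chi$-regular. ∎

## VII. SUBOPTIMALITY

Unlike [1] and [4], we do not bound the perturbation of the gain, since its norm depends on the coordinates. We show instead that a misdesigned gain matches the optimal cost once the true noise is reduced by a second-order amount.

**Lemma 7.** Let $\Sigma_1,\Sigma_2$ be admissible, with $P_i=P^\star(\Sigma_i)$ and $K_2=K^\star(\Sigma_2)$. Suppose $d(\Sigma_1,\Sigma_2)\le a$ and $d(P_1,P_2)\le b$, where $a+b\le1/5$. Then for all $x_0$,
$$J_{K_2}\big(x_0,e^{-3a(a+b)}\Sigma_1\big)\le x_0^\top P_1x_0.$$

*Proof.* Write $\Theta_i=\Theta(P_i,\Sigma_i)=U^\top\Xi_iU$, where
$$U=[I;M_0;\mathbf M],\qquad\Xi_i=\operatorname{diag}(C,P_i,\Sigma_i\otimes P_i).$$
With $F=F_{K_2}$, the two Riccati equations give $\Theta_2F=EP_2$ and $E^\top\Theta_1^{-1}E=P_1^{-1}$. Also $U\Theta_1^{-1}U^\top\preceq\Xi_1^{-1}$, because $\Xi_1^{1/2}U\Theta_1^{-1}U^\top\Xi_1^{1/2}$ is an orthogonal projection. Hence $Y:=2P_2-P_2P_1^{-1}P_2$ satisfies
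$$Y=F^\top(2\Theta_2-\Theta_2\Theta_1^{-1}\Theta_2)F\succeq F^\top U^\top(2\Xi_2-\Xi_2\Xi_1^{-1}\Xi_2)UF.\tag{14}$$

The middle matrix on the right is block diagonal, and its first two blocks are $C$ and $Y$. To bound the third, apply congruences that turn $\Sigma_1,P_1$ into identities and $\Sigma_2,P_2$ into $\operatorname{diag}(e^{a_i})$ and $\operatorname{diag}(e^{b_j})$. Here $|a_i|\le a$ and $|b_j|\le b$.

Let $\phi(t)=\log(2e^t-e^{2t})\le0$. In these coordinates $Y=\operatorname{diag}(e^{\phi(b_j)})$, so $0\prec Y\preceq P_1$. The third block is $\operatorname{diag}(e^{\phi(a_i+b_j)})$. For $|t|\le1/5$,
$$|\phi'(t)|=\frac{2|e^t-1|}{2-e^t}\le3|t|.$$
Thus $\phi(a_i+b_j)\ge\phi(b_j)-\eta$ with $\eta=3a(a+b)$, and the third block dominates $e^{-\eta}\Sigma_1\otimes Y$.

Now (14) gives $Y\succeq F^\top\Theta(Y,e^{-\eta}\Sigma_1)F$. Proposition 1(ii) and $Y\preceq P_1$ complete the proof. ∎

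*Proof of Theorem 4.* Let $\rho=1/(20\chi)$, so that $\alpha\le\rho/4$. By regularity and monotonicity, $\hat\Sigma$ is admissible and $d(P^\star(\hat\Sigma),P^\star(\Sigma))\le\chi\alpha$. Fix $x_0\ne0$, put $\hat K=K^\star(\hat\Sigma)$, and define
$$g(t)=\log\frac{J_{\hat K}(x_0,e^t\Sigma)}{x_0^\top P^\star(\Sigma)x_0}.$$
By Proposition 1(i), $g$ is nondecreasing and convex. We apply Lemma 7 twice, both times with $\Sigma_2=\hat\Sigma$.

First take $\Sigma_1=\Sigma$, $a=\alpha$ and $b=\chi\alpha$. This gives $g(-\eta)\le0$ for $\eta=6\chi\alpha^2$.

Next take $\Sigma_1=e^\rho\Sigma$, $a=5\rho/4$ and $b=\chi a$. Then $a+b\le1/8$ and $3a(a+b)\le\rho/2$. Since $P^\star(e^\rho\Sigma)\preceq e^{\chi\rho}P^\star(\Sigma)$, we get $g(\rho/2)\le\chi\rho$.

Convexity now yields
$$g(0)\le\frac{\eta}{\eta+\rho/2}\,\chi\rho\le2\chi\eta=12\chi^2\alpha^2.\qquad∎$$

## VIII. CONCLUSIONS AND FUTURE WORKS

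Outside a set of noise levels of measure $\gamma$, the $1/N$ guarantee of [1] holds for the relative suboptimality with a constant that depends only on the dimensions, $\gamma$ and the confidence level. For Gaussian noise and a fixed number of inputs, the optimal constant is $2^{\Theta(n_x)}\gamma^{-2}\log(1/\beta)$, and the empirical controller attains this order. By (5), exponential hardness on a set of levels of constant measure is possible only when $\|Q^{-1}P^\star\|$ becomes doubly exponential. System (3) shows that zero–one data can produce this.

We have not determined the base of the exponential. When the number of inputs grows, a gap remains between the exponents $n_x$ and $n_u(n_x+n_u)$ in (4). The analysis also assumes that the mean of the noise is known, and the lower bounds do not cover controllers that keep learning during operation.

## APPENDIX

### A. Proof of Lemma 5

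Define the degree of an algebraic set as the sum of the degrees of its irreducible components. We use two forms of the Bézout inequality [15]. The degree of an intersection is at most the product of the degrees. A subset of $\mathbb C^q$ defined by any number of polynomials of degree at most $4$ has degree at most $4^q$.

Taking the entries of $P$ as unknowns would give an exponent of order at least $n_x^2$, so we eliminate $P$ first. We may assume that some level is admissible.

*a) Elimination.* We write the Riccati equation in Lur'e form,
$$\Theta(P,s\bar\Sigma)-EPE^\top=V^\top V,\qquad V=[V_x\ \ V_u],\quad V_u=V_u^\top.\tag{15}$$
It holds at $P=P^\star(s\bar\Sigma)$ with $V_u=\Theta_{uu}^{1/2}$ and $V_x=V_u^{-1}\Theta_{ux}$. The matrix $V$ has $m$ entries.

Choose $K_0$ such that $M_0F$ is Schur stable, where $F=F_{K_0}$. Multiplying (15) by $F^\top$ and $F$ gives
$$\mathcal L_s(P):=P-F^\top\big(\Theta(P,s\bar\Sigma)-C\big)F=F^\top(C-V^\top V)F.$$
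The linear operator $\mathcal L_s$ is affine in $s$ and acts on a space of dimension $\nu=n_x(n_x+1)/2$. Its determinant $\Delta(s)$ has degree at most $\nu$, and $\Delta(0)\ne0$. Where $\Delta(s)\neq0$, Cramer's rule gives $P=\Pi(s,V)/\Delta(s)$, with $\Pi$ of degree at most $\nu-1$ in $s$ and at most $2$ in $V$.

Substitute this expression into (15) and multiply by $\Delta(s)$. The resulting equations have degree at most $\nu$ in $s$ and at most $2$ in $V$.

*b) Degree count.* Use $2n_x$ variables to represent $s^i$ and $s^{in_x}$ for $1\le i\le n_x$. They are tied together by equations of degree at most two. Every $s^j$ with $j\le\nu$ is a product of at most two of them. So all the equations so far have degree at most $4$ in $m+2n_x$ variables.

Adjoin a variable $y$ and the equation $y\Delta^{n_x}=\det\Pi$, which has degree at most $4n_x$. The solution set $\mathcal X$ then has degree at most
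$$4n_x\cdot4^{m+2n_x}\le4^{m+3n_x}\le2^{8m}.$$

*c) Projection.* Take $s_0$ with $s_0\bar\Sigma$ admissible and $\Delta(s_0)\ne0$, and consider the corresponding point of $\mathcal X$. At every nearby point of $\mathcal X$, the matrix $P=\Pi/\Delta$ satisfies (15), and hence (1). By Proposition 1(iv), $P$ is a holomorphic function of $s$.

The map $V_u\mapsto V_u^2$ is locally invertible at a positive definite matrix. So $V_u$, $V_x$ and $y=\det P$ are holomorphic functions of $s$ as well. Thus $\mathcal X$ is locally a smooth curve parametrized by $s$, and this curve lies in a one-dimensional irreducible component.

The closure of the projection of that component to the $(s,y)$-plane is an irreducible curve of no larger degree. Its defining polynomial $G$ satisfies $G(s,f(s))=0$ near $s_0$. By analyticity, the identity holds on the whole admissible interval. ∎
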